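\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathrm{E}}
\title{The number of comparison depths in optimal paired comparison designs for third- and higher-order interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
In the paired comparison model with third-order interactions, $D$-optimal designs are known to use at most four comparison depths. It is shown that two suffice for every common number of levels, every number $K\ge5$ of attributes and every profile strength $S\ge4$, with exactly two exceptions: binary attributes with $(S,K)=(5,6)$ or $(14,16)$ require three. For binary full profiles the optimal design is given in closed form. For three or more levels the bound two extends to interactions of any order once $S$ is large.
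\end{abstract}

\section{Introduction}
A respondent in a paired comparison experiment sees two alternatives and reports how strongly one is preferred to the other. The alternatives are described by $K$ attributes with $v$ levels each. To keep the task manageable, only $S$ of the attributes may be shown. The number $S$ is the profile strength, and profiles are full if $S=K$ and partial otherwise. By symmetry, the design problem comes down to deciding in how many attributes the two alternatives should differ. This number is the comparison depth.

Optimal designs for main effects and first-order interactions are due to \citet{g03,g04}. For second-order interactions at most three depths are needed \citep{ns19,n19a}. For third-order interactions at most four are needed, as shown by \citet{n19b} for $v=2$ and by \citet[Theorem~2]{n19c} for general $v$; see also \citet{nd22}, who consider exact designs as well. These bounds count the zeros of a polynomial. Computations for $5\le S=K\le10$ and $v\le8$ in \citet{n19c}, and for binary attributes with $5\le S=K\le12$ in \citet{n19b}, never produced more than two depths. To our knowledge no general bound below four has been proved.

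The aim of this paper is to find the sharp bound for all $v$, $S$ and $K$. Four depths occur only for $S=K=4$, and three occur in exactly two cases, both with binary partial profiles. For $v\ge3$ and $K\ge5$ the optimal design uses one depth or two adjacent depths, with a single exception. We also solve the binary full profile problem explicitly, and treat interactions of arbitrary order for $v\ge3$ and large $S$.

Section~2 recalls the general setting and Section~3 specifies the model. The results are stated in Section~4 and proved in the Appendix.

\section{General setting}
The comparison of alternatives $\bi$ and $\bj$ yields the response
\[
Y(\bi,\bj)=(\bff(\bi)-\bff(\bj))^\top\boldsymbol\beta+\varepsilon ,
\]
where $\bff$ is known, $\boldsymbol\beta\in\mathbb R^p$ is unknown, and the errors are centred and uncorrelated with equal variances. An approximate design $\xi$ is a probability measure on the set $\mathcal X$ of admissible pairs. Its information matrix is
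\[
\bM(\xi)=\sum_{(\bi,\bj)\in\mathcal X}\xi(\bi,\bj)(\bff(\bi)-\bff(\bj))(\bff(\bi)-\bff(\bj))^\top ,
\]
and $\xi$ is $D$-optimal if it maximizes $\det\bM(\xi)$. By the equivalence theorem of \citet{kw60}, this holds if and only if the variance function $(\bff(\bi)-\bff(\bj))^\top\bM(\xi)^{-1}(\bff(\bi)-\bff(\bj))$ is at most $p$ on $\mathcal X$. It then equals $p$ on the support of $\xi$. All $D$-optimal designs have the same information matrix.

\section{Third- and higher-order interactions model}
Put $s=v-1$. We use effects coding: the levels $1,\dots,s$ are coded by the unit vectors of $\mathbb R^s$, level $v$ by minus their sum, and an attribute which is not shown by the zero vector. In the model of degree $t$, the vector $\bff(\bi)$ contains the Kronecker product of the codes of each set of $q$ attributes, $1\le q\le t$. Thus
\[
p=p_1+\dots+p_t,\qquad p_q=\binom Kq s^q .
\]
The third-order interactions model is the case $t=4$.

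Let $t\le S\le K$. The region $\mathcal X$ consists of the pairs in which both alternatives show the same $S$ attributes. Nothing is gained by showing fewer, since adding an attribute at a common, uniformly distributed level adds a nonnegative definite term to the information matrix.

\section{Optimal designs}
Let $\bar\xi_d$ be the uniform design on the pairs of comparison depth $d$. Averaging a design over permutations of attributes and levels preserves the total weight $w_d$ of each depth and does not decrease the determinant \citep[see][]{s96,g03}. It therefore suffices to study invariant designs $\bar\xi=\sum_dw_d\bar\xi_d$.

We express their information through the Krawtchouk polynomials, which give the eigenvalues of the Hamming scheme \citep{d73,ms77}. Define
\begin{equation}\label{gf}
\sum_qP_q(d;n)z^q=(1+sz)^{n-d}(1-z)^d ,
\end{equation}
and write
\[
P_q(d)=P_q(d;S),\qquad n_q=\binom Sqs^q,\qquad g_q(d)=1-\frac{P_q(d)}{n_q},\qquad \bar g_q=\sum_dw_dg_q(d).
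\]
For $t=4$ the formula in the first lemma is a rewriting of the variance function computed by \citet{n19c}.

\begin{lemma}\label{l1}
An invariant design is nonsingular if and only if $\bar g_1,\dots,\bar g_t>0$. Its variance function at depth $d$ is then
\[
V(d,\bar\xi)=\sum_{q=1}^tp_q\,g_q(d)/\bar g_q .
\]
All $D$-optimal designs, invariant or not, have the same depth weights $w_d$.
\end{lemma}

We denote the unique invariant $D$-optimal design by $\xi^*$ and call the depths with positive weight the \emph{optimal depths}. For a nonsingular invariant design put
\[
c_q=\frac{p_q/(n_q\bar g_q)}{p_t/(n_t\bar g_t)},\qquad W(d)=\frac1v\sum_{q=1}^tc_q\bigl(n_q-P_q(d)\bigr).
\]
Then $W$ is a positive multiple of $V$, so the design is optimal if and only if each of its depths maximizes $W$ on $\{0,\dots,S\}$. By \eqref{gf},
\begin{equation}\label{psi}
\Psi(i):=W(i+1)-W(i)=\sum_{q=1}^tc_qP_{q-1}(i;S-1).
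\end{equation}
To go beyond counting zeros we need control of the coefficients $c_q$.

\begin{lemma}\label{l2}
Let $v\ge3$. Every nonsingular invariant design satisfies
\begin{equation}\label{ratio}
\frac{c_{q-1}}{c_q}\le\frac q{q-1}\cdot\frac{S-q+1}{K-q+1},\qquad 2\le q\le t .
\end{equation}
If all its depths are at least $d_0\ge1$, then also
\begin{equation}\label{ratio2}
\frac{c_1}{c_q}\le\frac{g_q(d_0)}{g_1(d_0)}\prod_{j=1}^{q-1}\frac{S-j}{K-j}.
\end{equation}
\end{lemma}

For $S=K=t=4$ the uniform design on all pairs of distinct alternatives is optimal \citep[Theorem~4]{g03}, so all four depths are needed. Our main result covers every other case.

\begin{theorem}\label{t1}
Consider the third-order interactions model with $4\le S\le K$ and $K\ge5$.
\begin{itemize}
\item[(a)] For $v\ge3$ there is one optimal depth or there are two adjacent ones. The only exception is $v=3$, $S=K=6$, where the optimal depths are $2$ and $5$.
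\item[(b)] For $v=2$ there are at most two optimal depths. The only exceptions are $(S,K)=(5,6)$, with optimal depths $1,2,4$, and $(S,K)=(14,16)$, with optimal depths $4,5,10$.
\end{itemize}
\end{theorem}

Two adjacent depths do occur in (a), for example when $(v,S,K)=(3,5,8)$. The exceptional design in (a) was found numerically by \citet{n19c}. The two in (b) are shown in Table~\ref{exc}. They show that the pattern seen in the computations for full profiles does not hold for all partial profiles.

\begin{table}[ht]\centering
\caption{The only optimal designs with three depths ($t=4$, $v=2$).}\label{exc}
\begin{tabular}{cccc}\toprule
$S$&$K$&depths&weights (rounded)\\\midrule
5&6&$1,\ 2,\ 4$&$0.321,\ 0.327,\ 0.352$\\
14&16&$4,\ 5,\ 10$&$0.215,\ 0.176,\ 0.608$\\\bottomrule
\end{tabular}
\end{table}

For binary full profiles the design can be written down.

\begin{theorem}\label{t2}
Let $t=4$, $v=2$ and $S=K\ge5$. Then
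\[
\xi^*=\frac{S+1-d^*}{S+1}\,\bar\xi_{d^*}+\frac{d^*}{S+1}\,\bar\xi_{S+1-d^*},\qquad
d^*=\Bigl\lfloor\frac{S+2-\sqrt{3S-8}}2\Bigr\rfloor .
\]
\end{theorem}

The symmetric depths and the form of the weights were observed numerically for $S\le12$ by \citet{n19b}, together with the rule $d^*=\lfloor(S+1)/3\rfloor$. That rule does not persist: for $S=19$ the optimal value is $d^*=7$.

In the model of degree $t$, counting zeros allows $t$ depths. The last theorem shows that for large $S$ the true number does not grow with $t$. Its threshold $S_0$ is not made explicit.

\begin{theorem}\label{t3}
For $t\ge2$ and $v\ge3$ there is $S_0=S_0(t,v)$ such that the following holds for all $K\ge S\ge S_0$.
\begin{itemize}
\item[(a)] If $t$ is odd, then $\xi^*=\bar\xi_S$.
\item[(b)] If $t$ is even, there is one optimal depth or there are two adjacent ones.
\item[(c)] If $t\ge4$ is even and $S=K$, then $\xi^*=\bar\xi_{\lfloor z\rfloor+2}$, where $z$ is the smallest zero of $P_{t-1}(\,\cdot\,;S-2)$.
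\end{itemize}
\end{theorem}

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{l1}]
Under $\bar\xi_d$, condition on the shown attributes and on those which differ. The level pairs of the shown attributes are then independent. Each code has mean zero and the same nonsingular covariance matrix $\Sigma$. The cross-covariance between the two alternatives is $\Sigma$ for an agreeing attribute and $-\Sigma/s$ for a differing one. Let $X$ be the size of the intersection of a random $q$-subset and an independent random $d$-subset of an $S$-set. By \eqref{gf},
\begin{equation}\label{hyp}
g_q(d)=\E\,\phi(X),\qquad \phi(x)=1-(-1/s)^x .
\end{equation}
Hence $\bM(\bar\xi_d)$ is block diagonal, with block $2\binom Sq\binom Kq^{-1}g_q(d)\Sigma^{\otimes q}$ for each set of $q$ attributes. The first two claims follow, since $V(d,\bar\xi)=\operatorname{tr}\bM(\bar\xi)^{-1}\bM(\bar\xi_d)$.

The optimal information matrix determines $\bar g_1,\dots,\bar g_t$ and $V$. The polynomial $V-p$ has at most $t$ zeros, and $0$ is not one of them. As $g_1,\dots,g_t$ span the polynomials of degree at most $t$ vanishing at $0$, the $\bar g_q$ determine the weights on these zeros.
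\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
We have $(x-1)\phi(x)\le x\phi(x-1)$ for integers $x\ge1$. This is trivial for $x=1$. For even $x$ we have $\phi(x)<1<\phi(x-1)$. For odd $x\ge3$, as $s\ge2$,
\[
\frac{\phi(x)}{\phi(x-1)}\le1+\frac3{2^x-2}\le\frac x{x-1}.
\]
Deleting a random element of the $q$-subset in \eqref{hyp} gives
\[
q\,g_{q-1}(d)=\E\bigl[(q-X)\phi(X)+X\phi(X-1)\bigr]\ge(q-1)g_q(d).
\]
This proves \eqref{ratio}. Since \eqref{hyp} is symmetric in $q$ and $d$, the ratio $g_q(d)/d$ is nonincreasing in $d$. As $g_1(d)$ is proportional to $d$, \eqref{ratio2} follows.
\end{proof}

\noindent\textbf{Notation for $t=4$.} Write $(c_1,c_2,c_3,c_4)=(c,b,a,1)$, $e=v-2$ and $\Delta_{d,d'}=W(d)-W(d')$. All values of $\Delta$ below are obtained by summing \eqref{psi}. With $y=P_1(d)=sS-vd$ we have
\begin{equation}\label{poly}
\begin{aligned}
2P_2&=y^2-ey-sS,\qquad 6P_3=y^3-3ey^2+(2e^2-s(3S-2))y+2esS,\\
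24P_4&=y^4-6ey^3+(11e^2-s(6S-8))y^2+(es(14S-12)-6e^3)y+\text{const}.
\end{aligned}
\end{equation}
Maximizing $W$ means minimizing $F=24\sum c_qP_q$. In the variable $u=y+a-3e/2$,
\begin{equation}\label{quartic}
\begin{aligned}
F&=u^4+Bu^2+Cu+\text{const},\\
B&=-\tfrac52e^2-s(6S-8)+6a(e-a)+12b,\\
-C/4&=es(S-3)-(e^2-2s)a+3ea^2-2a^3-6b(e-a)-6c .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1} for $S=4$]
The design $\bar\xi_1$ has $a=4/(3(K-3))$, $b=3a/(K-2)$ and $c=6b/(K-1)$. So $a\le2/3$, $b\le a$ and $c\le3a/2$, and
\begin{align*}
\Delta_{2,1}&=c+(2s-1)b+(s^2-2s)a-s^2\le(1-s^2)/3\le0,\\
\Delta_{3,1}&=2c+3(s-1)b+(s^2-4s+1)a-s^2+s,\\
\Delta_{4,1}&=3c+3(s-2)b+(s-2)^2a-s^2+s-1 .
\end{align*}
For $s\ge2$ the last two are at most $(2+s-s^2)/3\le0$. For $s=1$ and $K\ge6$ they are negative, because $a\le4/9$, $b\le3a/4$ and $c\le6b/5$. In these cases $\xi^*=\bar\xi_1$. For $s=1$ and $K=5$, the design $\frac56\bar\xi_1+\frac16\bar\xi_3$ has $(a,b,c)=(\frac34,\frac23,\frac34)$. Then $\Delta_{2,1}<0=\Delta_{3,1}=\Delta_{4,1}$, so this design is optimal.
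\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a) for $S\ge5$]
Put $n=S-1$ and $N=S-3$. By \eqref{ratio},
\begin{equation}\label{crude}
0<c\le2b\le3a\le4 .
\end{equation}
To evaluate \eqref{ratio2}, expand $(1-v/s)^X$ binomially in \eqref{hyp}. With $x_j=v(d_0-j)/(s(S-j))$ this gives
\begin{equation}\label{xs}
\frac{g_3(d_0)}{g_1(d_0)}=3-3x_1+x_1x_2,\qquad
\frac{g_4(d_0)}{g_1(d_0)}=4-6x_1+4x_1x_2-x_1x_2x_3 .
\end{equation}
For $\xi^*$ we may use any $d_0$ such that $P_q(i;n)\ge0$ for all $0\le i<d_0$ and $q\le3$, since then $\Psi(i)>0$ for $i<d_0$.

\medskip\noindent\emph{Step 1: location of a second peak.}
Call $d$ a \emph{peak} if no neighbour of $d$ in $\{0,\dots,S\}$ has a larger value of $W$. Call $d$ \emph{far} if $d>S-1-N/v$. We claim that if $d_1$ and $d_2\ge d_1+2$ are peaks, then $d_2$ is far.

We may assume $d_2<S$. Then $\Psi(d_1)\le0$, $\Psi(d_2-1)\ge0$ and $\Psi(d_2)\le0$, so the second divided difference of $\Psi$ at these three points is nonpositive. By \eqref{poly} with $n$ in place of $S$, the cubic $\Psi$ has a negative leading coefficient and its zeros have mean $S-2-(N-a)/v$. Hence
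\[
3\bigl(S-2-(N-a)/v\bigr)\le d_1+2d_2-1\le3d_2-3,
\]
which proves the claim. In particular, there is one optimal depth or there are two adjacent ones whenever no far depth maximizes $W$ for $\xi^*$.

\medskip\noindent\emph{Step 2: many levels.}
Put
\[
R_1=c-nb+\tbinom n2a-\tbinom n3,\qquad R_2=b-(n-1)a+\tbinom{n-1}2,\qquad R_3=a-N .
\]
Writing $1+sz=(1-z)+vz$ in \eqref{gf} gives
\[
\Delta_{S,S-1}=R_1,\qquad \Delta_{S-1,S-3}=2R_1+3vR_2+v^2R_3 .
\]
Suppose $v\ge N$, so that only $S-1$ and $S$ are far. Neither $\Delta_{S-1,S-3}$ nor $\Delta_{S,S-3}$ decreases if we replace first $c$ by $2b$ and then $b$ by $3a/2$. After these replacements
\begin{align*}
R_1&=\tfrac12(n^2-4n+6)a-\tbinom n3\le-\tfrac16(n-4)(n^2-3n+6)\le0,\\
R_2&=\tbinom{N+1}2-(N-\tfrac12)a\le\tfrac12(N+1)(N-a).
\end{align*}
So both differences are at most
\[
2R_1+3vR_2+v^2R_3\le v(N-a)\bigl(\tfrac32(N+1)-v\bigr).
\]
This is negative if $v>\frac32(S-2)$. For $(v,S)=(5,6),(6,6),(6,7),(7,7)$ the left side equals $-5-\frac32a$, $-20+2a$, $-4-9a$, $-26-\frac{13}2a$, respectively, and is again negative. Step~1 settles all these cases.

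\medskip\noindent\emph{Step 3: large profile strength.}
Suppose that $d_1\ge1$ and $d_2\ge d_1+2$ are optimal depths. Then $F-F(d_1)=v^4(d-d_1)(d-d_2)Q(d)$, where $Q$ is a monic quadratic with $Q(d_1-1)\ge0\ge Q(d_1+1)$. So $Q$ has real zeros $d_1'\le d_2'$, and $|d_1'-d_1|\le1$. Pair $d_1$ with $d_1'$ and $d_2$ with $d_2'$. As \eqref{quartic} has no cubic term,
\[
F-F(d_1)=\bigl((u-m)^2-\delta_1^2\bigr)\bigl((u+m)^2-\delta_2^2\bigr)
\]
with $m>0$, real $\delta_1,\delta_2$, and $|\delta_1|\le v/2$. Thus $-B\ge2m^2$ and $-C=2m(\delta_1^2-\delta_2^2)$, whence
\begin{equation}\label{nec}
-C/4\le\frac{v^2}8\sqrt{-B/2}.
\end{equation}

Let $v\ge4$. By \eqref{quartic} and \eqref{crude},
\[
-C/4\ge esN-(e^2+7e+16)a+3(e+3)a^2-2a^3 .
\]
On $0\le a\le4/3$ the derivative of the right side is at most $-e^2+e-8/3<0$. Inserting $a=4/3$, we see that \eqref{nec} implies
\begin{equation}\label{nec2}
esN-\tfrac43e^2-4e-\tfrac{272}{27}\le\frac{v^2}8\sqrt{\tfrac54e^2+s(3N+5)} .
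\end{equation}
For $(v,N)=(4,7),(5,6),(6,5),(7,5)$ the left side exceeds $18.5$, $37$, $52$, $86$, and the right side is below $18.3$, $32$, $50$, $76$. After division by $N$, the left side increases and the right side decreases in $N$. So \eqref{nec2} fails for all larger $N$ too. If $8\le v\le\frac32(N+1)$, then $N\ge5$ and the left side is at least
\[
es(N-2)\ge\tfrac{21}{32}\cdot\tfrac35v^2N>0.39\,v^2N .
\]
The right side is below $0.38\,v^2N$, because $e\le1.5N$, $s\le1.6N$ and $3N+5\le4N$. Again \eqref{nec2} fails.

Let $v=3$ and $S\ge12$. For integers $0\le i\le(S+1)/3$, the number $y'=2n-3i$ satisfies $y'\ge\max(10,n-2)$. Hence $2P_2(i;n)=y'^2-y'-2n$ and $6P_3(i;n)=y'(y'^2-3y'-6n+6)+4n$ are positive. We may therefore take $d_0=\lfloor(S+4)/3\rfloor$. Then $\frac12\le x_1\le1$ and $0\le x_3\le x_2\le x_1$, so \eqref{ratio2} and \eqref{xs} give $c\le2\min(1,a)$. Now
\[
-C/4=2N+3a+3a^2-2a^3-6b(1-a)-6c .
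\]
For $a\le1$ this is at least $2N-2a(3-a)^2\ge2N-8$. For $1\le a\le4/3$ it is at least $2N+4-12$. Also $-B/2<6S-5$. So \eqref{nec} gives $2S-14\le\frac98\sqrt{6S-5}$, which is false for $S\ge12$.

\medskip\noindent\emph{Step 4: the remaining pairs $(v,S)$.}
Steps 2 and 3 leave the fourteen pairs in Table~\ref{cert}. For $S\ge7$, \eqref{crude} gives $\Delta_{S,S-1}=R_1<0$, so $S$ is not a maximizer. For every other far depth $d$, the table lists a positive combination of differences $\Delta_{d,d'}$. Each is negative by \eqref{crude} and the further bounds shown. These bounds come from \eqref{ratio}, and from \eqref{ratio2} and \eqref{xs} with the stated $d_0$. Hence no far depth maximizes $W$, and Step~1 applies.

\begin{table}[ht]\centering\small
\caption{Negative expressions excluding the far depths.}\label{cert}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcll}\toprule
$(v,S)$&$d_0$&further bounds&expressions\\\midrule
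$(3,5)$, $K\ge8$&&$a\le\frac8{15}$;\ \ $b,c\le\frac67a$&$3\Delta_{4,2}+\Delta_{4,1}=9(c+b-2a)$\\
&&&$\Delta_{5,2}=3(c-b-1)$\\
$(3,6)$, $K\ge7$&2&$c\le\frac{11}{10}$&$\Delta_{5,2}=3(c+b-2a-1)$\\
&&&$\Delta_{6,2}=4c-2b+4a-13$\\
$(3,7)$, $K\ge10$&2&$b,c\le\frac{15}{16}a$&$\Delta_{5,6}=-c+3b-10$\\
&&&$5\Delta_{6,3}+3\Delta_{6,2}=9(3c+2b-5a)$\\
$(3,8)$&3&$c<2\min(1,a)$&$\Delta_{6,7}=-c+4b-3a-10$\\
&&&$\Delta_{7,3}=4c+2b-6a-5$\\
$(3,9)$&3&$c<2a$&$\Delta_{7,8}=-c+5b-7a-7$\\
&&&$10\Delta_{8,4}+\Delta_{8,3}=15(3c-b-5a)$\\
$(3,10)$&4&$c\le2$&$\Delta_{7,8}=-c+3b+3a-21$\\
&&&$\Delta_{8,9}=-c+6b-12a$,\quad $\Delta_{9,4}=5c-15$\\
$(3,11)$&&&$\Delta_{8,9}=-c+4b-24$,\quad $\Delta_{10,5}=5(c-b-3)$\\
&&&$\Delta_{9,5}=4c+2b-18a-3$\\
$(4,5)$&2&$c\le2$&$\Delta_{4,2}=2c+4b-8a-4$,\quad $\Delta_{5,2}=3c-2a-8$\\
$(4,6)$, $K\ge7$&&$b\le\frac65a$;\ \ $c\le2a$&$7\Delta_{5,3}+2\Delta_{5,2}=4(5c+8b-22a)$\\
&&&$\Delta_{6,3}=3c-3b-2a-6$\\
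$(4,7)$&&&$\Delta_{6,3}=3c+6b-11a-12$\\
$(4,8)$&&&$\Delta_{6,7}=-c+3b+3a-25$\\
&&&$\Delta_{7,4}=3c+3b-17a-1$\\
$(4,9)$&&&$\Delta_{7,8}=-c+4b-28$,\quad $\Delta_{8,4}=4c+8b-8a-24$\\
$(5,7)$&&&$\Delta_{6,3}=3c+12b-5a-35$\\
$(5,8)$&&&$\Delta_{7,4}=3c+9b-17a-30$\\\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\emph{Step 5: the eight remaining triples $(v,S,K)$.}
By Step~1, the design $\bar\xi_d$ is optimal if, for its own function $W$, the depth $d$ is a peak which is not far and no far depth is a maximizer.

For $(v,S)=(3,5)$ and $K=5,6,7$, the design $\bar\xi_2$ has
\[
(a,b,c)=(\tfrac{14}{15},\tfrac{14}{13},\tfrac74),\quad(\tfrac{28}{45},\tfrac7{13},\tfrac7{10}),\quad(\tfrac7{15},\tfrac{21}{65},\tfrac7{20}).
\]
In each case $\Psi(1)=c+5b+6a-4$ is positive, while $\Psi(2)=c+2b-3a-4$, $\Delta_{4,2}=2c+b-6a+1$ and $\Delta_{5,2}$ are negative. So $\xi^*=\bar\xi_2$.

For $(v,S)=(3,7)$ and $K=7,8,9$, the design $\bar\xi_3$ has
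\[
(a,b,c)=(\tfrac{32}{33},\tfrac{16}{15},\tfrac85),\quad(\tfrac{128}{165},\tfrac{32}{45},\tfrac{32}{35}),\quad(\tfrac{64}{99},\tfrac{32}{63},\tfrac47).
\]
Here $\Psi(2)=c+6b+9a-8$ is positive, while $\Psi(3)=c+3b-3a-11$, $\Delta_{6,3}=3(c-3a+1)$, $\Delta_{5,6}$ and $\Delta_{7,6}$ are negative. So $\xi^*=\bar\xi_3$.

For $(4,6,6)$, the design $\bar\xi_3$ has $(a,b,c)=(\frac{68}{71},\frac{34}{33},\frac{68}{45})$. Here $\Psi(2)=c+7b+10a-18$ is positive, while $\Psi(3)=c+3b-6a-10$, $\Delta_{5,3}=2c+2b-12a+4$ and $\Delta_{6,3}$ are negative. So $\xi^*=\bar\xi_3$.

For $(3,6,6)$, the designs $\bar\xi_2$ and $\bar\xi_5$ have $(a,b,c)=(\frac{22}{21},\frac{22}{17},\frac{11}5)$ and $(\frac{17}{15},\frac{17}{16},\frac{17}{20})$. They give opposite signs to $\Delta_{5,2}$, so some proper mixture has $\Delta_{5,2}=0$. Its coefficients lie between the listed ones. Hence $\Delta_{1,2}$, $\Delta_{3,2}=c+4b+a-10$, $\Delta_{4,5}=-c+2b+2a-8$ and $\Delta_{6,2}$ are negative, and the mixture is optimal. This completes the proof of (a).

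Finally we check the example $(3,5,8)$ given after the theorem. Table~\ref{cert} and $\Psi(2)<0$ leave only the depths $1$ and $2$. Both are needed, since $\Psi(1)$ is positive for $\bar\xi_1$ and negative for $\bar\xi_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(b) for $S\ge5$]
We identify a depth with $y=S-2d$. By \eqref{poly},
\begin{equation}\label{F2}
F(y)=y^4+4ay^3+(12b-6S+8)y^2+(24c-4a(3S-2))y+\text{const}.
\end{equation}
Let $\E$ now denote the mean under probabilities $\pi(y)$ proportional to $dw_d$, and put
\[
\sigma=\E(S+y),\quad G_3=\E\bigl[y^2+Sy+(S-1)(S-2)\bigr],\quad G_4=\E\bigl[(S+y)(y^2+(S-2)(S-4))\bigr].
\]
The integrands are $q!(n_q-P_q)/(S-y)$ for $q=2,3,4$. Therefore
\begin{equation}\label{abc}
\frac cb=\frac\sigma{K-1},\qquad \frac ba=\frac{G_3}{(K-2)\sigma},\qquad a=\frac{G_4}{(K-3)G_3}.
\end{equation}
The case $K=S$ is Theorem~\ref{t2}, whose proof uses only \eqref{quartic} and \eqref{abc}. In Steps 1--4 we assume that $K>S$, that $(S,K)\ne(5,6)$, and that $\xi^*$ has at least three depths. We show that $(S,K)=(14,16)$.

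\medskip\noindent\emph{Step 1: $a<1$.}
For $S=5$ and $y=3,1,-1,-3,-5$, the integrand of $G_3$ is $36,18,8,6,12$ and that of $G_4$ is $96,24,16,24,0$. So $G_4<4G_3$, and $a<1$ because $K\ge7$.

For $S\ge6$ it suffices to show that $(S-2)G_3-G_4=\E\,T(y)$ is positive, where
\[
T(y)=(y+2)\bigl(4(S-2)-y^2\bigr)+(S-2)(S-6).
\]
At a support point $y=m+1\ge1$ we have
\[
0\ge\Psi(d)=c+bm+a(m^2-S+1)/2+m(m^2-3S+5)/6,
\]
so $m^2<3S-5$. As $m^2\equiv3S-5\pmod2$ and $m^2\not\equiv2\pmod3$, in fact $m^2\le3S-9$. Thus $y^2\le\frac43m^2+4\le4(S-2)$. It follows that $T(y)\ge(S-2)(S-6)$ at all support points $y\ge-2$. For $r\ge3$,
\[
T(-r)=(S-2)^2-4(r-1)(S-2)+r^2(r-2).
\]
This is positive for $r\ge5$, where the discriminant is negative, and for $r=3$, $S\ge9$. For $r=4$ it equals $(S-6)(S-10)$. Since $y\equiv S\pmod 2$ and there are at least three support points, $\E\,T>0$ unless $S\in\{6,7,8\}$ and the support contains $-r$ with $r=S-4$.

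In these cases $F(-r)\le F(r)$ gives $c/a\ge(3S-2-r^2)/6$. So $G_3=(K-1)(K-2)c/a$ is at least $60$, $70$, $56$ for $S=6,7,8$. For $S=6,7$ this is impossible, as the bound on $y$ gives $G_3<60$. For $S=8$ we have $T(y)\ge y^2+8y+12$ at $y=-8,-6,\dots,4$, so $\E\,T\ge G_3-30>0$.

\medskip\noindent\emph{Step 2: the form of the support.}
Let $F_0$ be the minimum of $F$ on the grid $\{-S,-S+2,\dots,S\}$. The quartic $F-F_0$ has four real zeros, with sum $-4a$. It is negative strictly between the two smallest and strictly between the two largest. One of these two pairs consists of distinct support points, which must be neighbours $\ell-2$ and $\ell$. The other pair contains a support point and has midpoint $-\ell+1-2a$. As $0<a<1$, the unique grid point nearest to this midpoint is $-\ell$, so that support point is $-\ell$. The fourth zero is at distance less than $2$ from $-\ell$. Hence the support is exactly $\{\ell,\ell-2,-\ell\}$, and
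\begin{equation}\label{fact}
F-F_0=(y^2-\ell^2)(y-\ell+2)(y+\ell-2+4a).
\end{equation}
Comparing with \eqref{F2}, we find that \eqref{fact} holds for some constant $F_0$ if and only if
\begin{equation}\label{two}
\frac ca=\gamma:=\frac{3S-2-\ell^2}6,\qquad b=\gamma+\frac{(\ell-2)(1-a)}3 .
\end{equation}
Since $\ell\equiv S\pmod2$, the positive integer $6\gamma$ is congruent to $0$ or $4$ modulo $6$. So $\gamma=\frac23$, $\gamma=1$ or $\gamma\ge\frac53$.

Define $\tau$ by $\E y^2=\ell^2+\tau\sigma$. Taking means of $y^2-\ell^2$ and of $(y-\ell+2)(y+\ell)$ gives
\begin{equation}\label{pis}
\pi(\ell-2)=\frac{-\tau\sigma}{4(\ell-1)},\qquad \pi(\ell)=\frac{(2+\tau)\sigma-2(S-\ell)}{4\ell}.
\end{equation}
Moreover,
\begin{equation}\label{GA}
G_3=(S+\tau)\sigma-6\gamma,\qquad b=\frac A{(K-2)(K-3)},
\end{equation}
where $A=G_4/\sigma=(S-1)(S-2)+4-6\gamma+\tau(S+\ell-2)$.

\medskip\noindent\emph{Step 3: $\gamma=\frac23$ and $\ell>0$.}
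If $\gamma\ge\frac53$, then $\ell^2\le3S-12\le(S-1)^2/4$. Consequently
\[
G_3\le\ell^2+S|\ell|+(S-1)(S-2)\le\tfrac32S^2-\tfrac12S-10<\tfrac53S(S-1),
\]
contrary to $G_3=\gamma(K-1)(K-2)$. So either $\gamma=\frac23$ and $|\ell|\ge3$, or $\gamma=1$, $|\ell|\ge4$ and $S\ge8$.

Suppose $\ell<0$, so that $\tau>0$. Then \eqref{two} gives $b\le2a-1<a^2$ and $b<\gamma a=c$. The latter implies $\sigma>K-1\ge S$. By \eqref{abc} and \eqref{GA},
\begin{align*}
(K-2)^2b^2/a^2&=(S+\tau-6\gamma/\sigma)^2\ge S^2+2S\tau-12\gamma,\\
(K-2)^2b&\le\tfrac{S-1}{S-2}A\le(S-1)^2+4-6\gamma+(S-1)\tau .
\end{align*}
As $2S-5-6\gamma>0$, this yields $b>a^2$, a contradiction. Thus $\ell>0$ and $\tau<0$. If $\gamma=1$, then \eqref{two} gives $b>1$ while \eqref{GA} gives $b<1$. So $\gamma=\frac23$.

\medskip\noindent\emph{Step 4: $(S,K)=(14,16)$.}
We now have $\ell=3j$ and $S=3j^2+2$ with $j\ge1$. Put $\Pi=(K-1)(K-2)$. By \eqref{abc} and \eqref{GA}, the equations \eqref{two} become
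\begin{equation}\label{final}
\sigma=\frac{\frac23\Pi+4}{S+\tau},\qquad
\Phi(\tau):=\frac{A}{K-3}\Bigl(\frac3{K-2}+\frac{(\ell-2)(1+6/\Pi)}{S+\tau}\Bigr)=\ell ,
\end{equation}
where $A=(S-1)(S-2)+\tau(S+\ell-2)$ and $\Phi=3b+(\ell-2)a$. The function $\Phi$ increases on $\tau>-S$, so $\Phi(0)>\ell$. The condition $\pi(\ell)>0$ reads
\begin{equation}\label{pos}
(2+\tau)\bigl(\tfrac23\Pi+4\bigr)>2(S-\ell)(S+\tau).
\end{equation}
As $\tau<0$, it implies $\frac23\Pi+4>S(S-\ell)$.

For $j=1$ and $K\ge7$ we have $\Phi(0)\le2.52<3$, which is impossible. For $j\ge2$ we have $\Phi(0)\le(\ell+1)(S-2)/(K-3)$, and hence $K\le S+j$. For $j\ge4$ this gives the contradiction
\[
\tfrac23\Pi+4<\tfrac23(1.06\,S)^2+4<0.76\,S^2\le S(S-\ell).
\]
For $j=3$ the two bounds leave $K=31$ and $K=32$. If $K=32$, then $\Phi(0)<8.95$. If $K=31$, then \eqref{pos} requires $\tau>-1/68$, but $\Phi(-1/68)>9.3$. For $j=2$ and $K=15$, \eqref{pos} requires $\tau>-10/41$, but $\Phi(-1)>6.3$. Only $j=2$, $K=16$ is left.

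\medskip\noindent\emph{Step 5: both exceptions occur.}
For $(S,K,\ell)=(5,6,3)$ and $(14,16,6)$, the equation $\Phi(\tau)=\ell$ reads
\[
15\tau^2+101\tau+52=0\qquad\text{and}\qquad45\tau^2+974\tau+208=0 .
\]
Take the larger roots, $\tau\approx-0.5617$ and $\tau\approx-0.2157$. Define $\sigma$ by \eqref{final} and $\pi$ by \eqref{pis}. The probabilities of $\ell,\ell-2,-\ell$ are positive: they round to $(0.135,0.274,0.591)$ and $(0.110,0.113,0.777)$. The resulting designs satisfy \eqref{two}, with $a\approx0.843$ and $a\approx0.873$. Hence \eqref{fact} holds. Its right side is nonnegative on the grid because $0<a<1$. So these designs are optimal, and by Lemma~\ref{l1} every optimal design uses all three depths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Put $r=S+1-2d^*$. Then $r\ge2$ and $(r-1)^2<3S-8\le(r+1)^2$. As $(r-1)^2\equiv S\pmod2$ and $3S-10$ is not a square modulo $3$, we even have $(r-1)^2\le3S-12$.

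For the stated design, $\pi$ gives probability $\frac12$ to each of $y=-1\pm r$. Therefore $\sigma=S-1$, $G_3=r^2+(S-1)(S-3)$ and $G_4=(S-3)G_3$. By \eqref{abc},
\[
a=1,\qquad b=c=1+\frac{r^2-S+1}{(S-1)(S-2)} .
\]
From $S-1\le((r+1)^2+5)/3<r^2+1$ we get $b\ge1$. From
\[
r^2\le2(r-1)^2+2\le6S-22\le(S-1)(2S-1)/3
\]
we get $b\le\frac53$. In \eqref{quartic} we now have $u=y+1$ and $C=0$, so $F=(u^2+B/2)^2+\text{const}$. Here $-B/2=3S-1-6b$ satisfies
\[
(r-1)^2+1\le3S-11\le-B/2\le3S-7\le(r+1)^2+1 .
\]
The outer terms are the midpoints between $r^2$ and $(r\mp2)^2$. So $u=\pm r$ minimize $F$ among the integers $u\equiv r\pmod2$, and the design is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Fix $t$ and $v$. Put $e=v-2$, $\omega=\sqrt{sS}$ and $x=(sS-vd)/\omega$. Let $H_q$ be the monic Hermite polynomials, with exponential generating function $\exp(x\theta-\theta^2/2)$. At $n=S$ and $z=\theta/\omega$, the logarithm of \eqref{gf} is, coefficient by coefficient,
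\[
x\theta-\frac{\theta^2}2+\frac e\omega\Bigl(\frac{\theta^3}3-\frac{x\theta^2}2\Bigr)+O(\omega^{-2}).
\]
In particular $q!\,\omega^{-q}P_q=H_q(x)+O(\omega^{-1})$. By \eqref{ratio}, $0<c_q\le t/q$. The optimal depths therefore minimize the monic polynomial
\[
\Theta(x):=\frac{t!}{\omega^t}\sum_qc_qP_q=H_t+\frac U\omega+O(\omega^{-2}),\qquad
U=c_{t-1}H_t'+e\Bigl(\frac{H_t'''}3-\frac{xH_t''}2\Bigr),
\]
on a grid of mesh $v/\omega$ running from $-\omega/s$ to $\omega$. The error term refers to the coefficients and is uniform in $K$.

(a) Let $t$ be odd. Since the coefficients of $\Theta$ are bounded, there is a fixed $x_0$ such that $\Theta$ increases on $(-\infty,x_0]$ and is uniformly bounded below on $[x_0,\infty)$. As $\Theta(-\omega/s)\to-\infty$, the left endpoint, which is $d=S$, is the only minimizer for large $S$.

(b) Let $t$ be even, and let $\zeta$ be the largest zero of $H_t'=tH_{t-1}$. We use Sonin's argument \citep[Chapter~7]{sz75}. The equation $H_t''=xH_t'-tH_t$ gives $(tH_t^2+H_t'^2)'=2xH_t'^2$. So the values of $|H_t|$ at the critical points increase strictly with $|x|$, and the global minima of $H_t$ are exactly $\pm\zeta$. They are nondegenerate.

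Hence the minimizers of $\Theta$ on the grid approach $\{\pm\zeta\}$, and $\Theta$ is uniformly strictly convex in fixed neighbourhoods of these points. Its grid minima in these neighbourhoods are
\[
H_t(\zeta)+U(\pm\zeta)/\omega+O(\omega^{-2}),
\]
because rounding a minimizer to the grid costs only $O(\omega^{-2})$. At a critical point $H_t'''=xH_t''$, so $U(\pm\zeta)=\mp e\zeta H_t''(\zeta)/6$. Since $e>0$, all minimizers lie near $+\zeta$ for large $S$; for $t=2$ this is trivial, as $\zeta=0$. Strict convexity leaves one grid point or two adjacent ones.

(c) For $S=K$ we have $p_q=n_q$, and so
\[
\frac{V(i+1,\xi^*)-V(i,\xi^*)}v=\Lambda(i)+\sum_{q=1}^tP_{q-1}(i;S-1)\Bigl(\frac1{\bar g_q}-1\Bigr).
\]
Here $\Lambda(i)=\sum_{q=0}^{t-1}P_q(i;S-1)=P_{t-1}(i-1;S-2)$ is the Lloyd polynomial of coding theory; the identity follows on dividing \eqref{gf} by $1-z$. Its values at integers are integers.

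Let $i$ be within distance one of an optimal depth. By the proof of (b), $1/\bar g_q-1=\omega^{-q}(H_q(\zeta)+o(1))$. The sum in the last display is therefore
\[
\frac1\omega\Bigl(\sum_{q=1}^t\frac{H_{q-1}(\zeta)H_q(\zeta)}{(q-1)!}+o(1)\Bigr).
\]
We have $H_{t-1}(\zeta)=0$, and $H_q(\zeta)>0$ for $q\le t-2$ by interlacing. As $t\ge4$, this quantity lies strictly between $0$ and $1$ for large $S$. So $V(i+1,\xi^*)-V(i,\xi^*)$ is nonzero, and it is positive exactly when $\Lambda(i)\ge0$.

By (b) there is thus a single optimal depth $d^*$, and $\Lambda(d^*-1)\ge0>\Lambda(d^*)$. Hence $P_{t-1}(\,\cdot\,;S-2)$ has a zero in $[d^*-2,d^*-1)$. In the variable $x$, the zeros of this polynomial converge to the simple zeros of $H_{t-1}$. The zero just found tends to the largest of them, $\zeta$, so it is the smallest zero in the variable $d$. This gives $d^*=\lfloor z\rfloor+2$.
\end{proof}
\end{document}
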